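\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.25in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\ginc}{\gamma_{\textnormal{inc}}}
\newcommand{\gdec}{\gamma_{\textnormal{dec}}}
\newcommand{\flow}{f_{\textnormal{low}}}
\DeclareMathOperator{\spn}{span}

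\begin{document}

\title{A Short Proof of the $\Lambda$-Positive Spanning Property for Direct Search under Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of a direct-search method depends on how economically its polling directions represent feasible steps. Roberts and Royer measure this by a constant $\Lambda$. Their main theorem states that, when the $q$ nearly active constraints in $\R^n$ have linearly independent normals, forming a matrix $A$, an explicit set of $2n$ directions achieves $\Lambda=q\kappa(A)+\sqrt{n-q}$. Their proof computes the lengths of the directions and then estimates the coefficients case by case.

In this paper, we derive the theorem from a single observation: in a suitable basis, each component of a feasible step satisfies the nearly active constraints on its own. This removes both the computation and the case analysis, and covers bound constraints at the same time. Since the observation applies to steps of any length, it also lowers the evaluation bound for the same algorithm from $\bigO(n^3\epsilon^{-2})$ to $\bigO(n^2\epsilon^{-2})$.
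\end{abstract}

\section{Introduction}
\label{sec_intro}

When the derivatives of an objective are unavailable, one can still make progress by comparing its values at a few points around the current iterate. Direct-search methods are built on this principle~\cite{Dzahini,KLT2003}, and the displacements they try at a given iteration form the \emph{polling set}. For smooth unconstrained problems in $\R^n$, polling along the coordinate axes yields a gradient of norm at most $\epsilon$ within $\bigO(n^2\epsilon^{-2})$ objective evaluations~\cite{Vicente}.

Under linear constraints, the directions have to follow the nearby boundary. The classical requirement is that they generate an approximate tangent cone~\cite{KLT2006,LT2000}. For independent constraint normals, suitable generators can be read off a pseudoinverse, an idea that goes back to May~\cite{May} and to Lewis and Torczon~\cite{LT2000}. Implementations also poll outside this cone, shortening steps to keep them feasible~\cite{LST2007}. Complexity bounds for polling in tangent cones were obtained by Gratton et al.~\cite{Gratton}, assuming a bounded gradient. Recent alternatives poll towards the vertices of a polytope~\cite{PVD}, or use exact line searches over general convex sets~\cite{GH}.

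Roberts and Royer~\cite{RR} gave the shortened steps a role in the complexity analysis through the notion of a $\Lambda$-positive spanning set ($\Lambda$-PSS). Once such sets are available, a bound of $\bigO(\Lambda^2\epsilon^{-2})$ iterations follows along standard lines~\cite[Theorem 4.7]{RR}. The central result is therefore their construction~\cite[Theorem 5.8]{RR}: for independent normals, the tangent cone generators and their shortened negatives form a $\Lambda$-PSS, with $\Lambda$ independent of the slacks. After identifying the generators through polar cones~\cite[Lemmas 5.4 and 5.6]{RR}, they find a closed formula for the shortened lengths~\cite[Lemma 5.7]{RR}. They then expand a feasible step, sort the coefficients by sign, rule out division by a zero length, and treat the two branches of the formula separately. Bound constraints receive a separate proof with three cases~\cite[Theorem 5.1]{RR}. We know of no other proofs of these two theorems.

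In this paper, we obtain both theorems, with the same polling sets and constants, from one short lemma. We expand a feasible step in the same basis as~\cite{RR}, but bound the coefficients differently. Each component of the step satisfies the nearly active constraints, so it becomes feasible once scaled into the polling ball. It is then a fraction of a polling direction, because that direction is the longest feasible step on its ray within the ball. The shortened lengths never need to be known. The lemma also applies to steps longer than the stepsize, which saves a factor of $n$ in the complexity bounds of~\cite{RR}.

Section~\ref{sec_background} sets up the problem and the algorithm. The lemma is proved in Section~\ref{sec_aligned} and applied in Section~\ref{sec_explicit}; the complete proof of the main result consists of Lemma~\ref{lem_key} and the proof of Theorem~\ref{thm_main}. Section~\ref{sec_wcc} draws the consequences for worst-case complexity.

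\paragraph{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the matrix norm it induces, and $\be_i$ is the $i$-th coordinate vector. If $A$ has full column rank, then $A^\dagger=(A^TA)^{-1}A^T$ and $\kappa(A)=\|A\|\,\|A^\dagger\|\ge1$. We set $\kappa(A)=1$ when $A$ has no columns.

\section{Linear constraints and polling sets}
\label{sec_background}

We are concerned with the problem
\begin{equation}
\label{eq_problem}
  \min_{\bx\in\Omega} f(\bx),
  \qquad
  \Omega=\{\bx\in\R^n:\ba_j^T\bx\le b_j,\ j=1,\dots,m\}.
\end{equation}

\subsection{Feasible steps and $\Lambda$-positive spanning sets}

Fix $\bx\in\Omega$ and a stepsize $\alpha>0$, and let $s_j:=b_j-\ba_j^T\bx\ge0$ be the slacks. The set
\[
  F:=\{\bv\in\R^n:\bx+\bv\in\Omega,\ \|\bv\|\le\alpha\}
\]
is compact and convex, and contains $\bm0$. A constraint is \emph{nearly active} if its boundary meets the closed ball $B(\bx,\alpha)$, that is, if its index belongs to $I:=\{j:s_j\le\alpha\|\ba_j\|\}$. By the Cauchy--Schwarz inequality, a step of length at most $\alpha$ cannot violate any other constraint, so
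\begin{equation}
\label{eq_local}
  F=\{\bv\in\R^n:\|\bv\|\le\alpha,\ \ba_j^T\bv\le s_j\text{ for all }j\in I\}.
\end{equation}
Our results hold for any index set $I$ that satisfies~\eqref{eq_local}.\footnote{Our definition of $I$ is the one stated in words in~\cite{RR} and used in the proof of Lemma 5.7 there. The formula displayed in~\cite{RR} has $\|\ba_j\|^2$ in place of $\|\ba_j\|$. It also gives~\eqref{eq_local} if all $\|\ba_j\|\ge1$, but can otherwise lead to infeasible polling points, as for the constraint $x/2\le3/8$ with $x=0$ and $\alpha=1$.}

\begin{definition}[{\cite[Definition 4.4]{RR}}]
\label{def_pss}
A finite set $\calD\subset\R^n$ is a \emph{$\Lambda$-PSS} for $B(\bx,\alpha)\cap\Omega$ if $\bx+\calD\subseteq\Omega$ and every $\bv\in F$ is a nonnegative combination of elements of $\calD$ whose coefficients sum to at most $\Lambda$.
\end{definition}

\subsection{The direct-search method}

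Algorithm~\ref{alg_ds} is the method analyzed in~\cite[Algorithm 2]{RR}. Its progress is assessed by the criticality measure
\begin{equation}
\label{eq_pi}
  \pi(\bx):=\max\{-\nabla f(\bx)^T\bv:\bx+\bv\in\Omega,\ \|\bv\|\le1\}.
\end{equation}
The following assumption is needed only in Section~\ref{sec_wcc}.

\begin{assumption}
\label{ass_f}
The function $f$ has an $L$-Lipschitz gradient, and $f\ge\flow$ on $\Omega$.
\end{assumption}

\begin{algorithm}[tb]
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} $\bx_0\in\Omega$, $0<\alpha_0\le\alpha_{\max}$, $\sigma>0$, $0<\gdec<1<\ginc$.
\For{$k=0,1,2,\dots$}
  \State Choose a finite set $\calD_k\subset\R^n$.
  \If{some $\bd\in\calD_k$ has $\bx_k+\bd\in\Omega$ and $f(\bx_k+\bd)<f(\bx_k)-\frac{\sigma}{2}\alpha_k^2$}
    \State $\bx_{k+1}:=\bx_k+\bd$, \ $\alpha_{k+1}:=\min(\ginc\alpha_k,\alpha_{\max})$. \Comment{successful}
  \Else
    \State $\bx_{k+1}:=\bx_k$, \ $\alpha_{k+1}:=\gdec\alpha_k$. \Comment{unsuccessful}
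  \EndIf
\EndFor
\end{algorithmic}
\caption{Direct search with sufficient decrease for~\eqref{eq_problem}.}
\label{alg_ds}
\end{algorithm}

\section{Aligned bases}
\label{sec_aligned}

In a box, a feasible step remains feasible when all but one of its coordinates are set to zero, because each constraint involves a single coordinate. We isolate this property for an arbitrary basis.

\begin{definition}
\label{def_aligned}
A basis $\bw_1,\dots,\bw_n$ of $\R^n$ is \emph{aligned} if, for each $j\in I$, there is at most one $i$ with $\ba_j^T\bw_i\ne0$. The \emph{polling set of the basis} consists of the endpoints of the $n$ segments $F\cap\spn(\bw_i)$.
\end{definition}

In other words, we poll as far along each of $\pm\bw_i$ as $F$ allows. An endpoint may be $\bm0$, in which case it costs no evaluation.

\begin{lemma}
\label{lem_key}
Let $\bw_1,\dots,\bw_n$ be an aligned basis. Let $\bx+\bv\in\Omega$, and write $\bv=\bv_1+\dots+\bv_n$ with $\bv_i\in\spn(\bw_i)$. Then each segment $F\cap\spn(\bw_i)$ has an endpoint $\bd_i$ such that
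\begin{equation}
\label{eq_key}
  \bv_i=c_i\bd_i
  \qquad\text{for some}\qquad
  0\le c_i\le\max\left(1,\frac{\|\bv_i\|}{\alpha}\right).
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and let $\lambda:=\max(1,\|\bv_i\|/\alpha)$. For $j\in I$, the sum $\ba_j^T\bv=\sum_l\ba_j^T\bv_l$ has at most one nonzero term. Hence $\ba_j^T\bv_i$ equals $0$ or $\ba_j^T\bv$, and so $\ba_j^T\bv_i\le s_j\le\lambda s_j$. Since also $\|\bv_i\|\le\lambda\alpha$, we get $\bv_i/\lambda\in F$ from~\eqref{eq_local}. The segment $F\cap\spn(\bw_i)$ contains $\bm0$, so $\bv_i/\lambda=t\bd_i$ for one of its endpoints $\bd_i$ and some $t\in[0,1]$. Take $c_i=t\lambda$.
\end{proof}

The last step is the usual way of bounding the gauge, or Minkowski functional, of a convex set. It involves no division by $\|\bd_i\|$, which is why small or zero slacks require no special care.

\section{The $\Lambda$-PSS property for explicit linear constraints}
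\label{sec_explicit}

To apply Lemma~\ref{lem_key}, we need an aligned basis and a bound on the norms of the components. We begin with boxes, and then prove the main theorem.

\subsection{Bound constraints}

Let $\Omega=\{\bx:\bx^L\le\bx\le\bx^U\}$, with $x_i^L<x_i^U$ for all $i$. The coordinate basis is aligned, and its polling set is
\begin{equation}
\label{eq_D_box}
  \calD=\bigcup_{i=1}^n\left\{-\min(\alpha,x_i-x_i^L)\,\be_i,\ \min(\alpha,x_i^U-x_i)\,\be_i\right\}.
\end{equation}

\begin{theorem}[{\cite[Theorem 5.1]{RR}}]
\label{thm_box}
Let $\delta$ be the minimum of $\alpha$ and the nonzero slacks at $\bx$. Then~\eqref{eq_D_box} is a $\Lambda$-PSS for $B(\bx,\alpha)\cap\Omega$ with $\Lambda=\min(n,\sqrt n\,\alpha/\delta)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem_key} to $\bv\in F$, discarding terms with $\bd_i=\bm0$. As $\|\bv_i\|\le\alpha$, each $c_i$ is at most $1$. As $\|\bd_i\|\ge\delta$, we also have $\sum_ic_i\le\|\bv\|_1/\delta\le\sqrt n\,\alpha/\delta$.
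\end{proof}

\subsection{Linearly independent constraints}

For a general polyhedron~\eqref{eq_problem}, we use the hypothesis of~\cite[Assumption 5.5]{RR}.

\begin{assumption}
\label{ass_rank}
The vectors $\ba_j$, $j\in I$, are linearly independent.
\end{assumption}

Relabel the constraints so that $I=\{1,\dots,q\}$, and put $A=[\ba_1\ \cdots\ \ba_q]$. Let $\bw_1,\dots,\bw_q$ be the columns of $(A^\dagger)^T$. Let $\bw_{q+1},\dots,\bw_n$ be any orthonormal basis of the null space of $A^T$, for instance the last $n-q$ left singular vectors of $A$. The polling set of Roberts and Royer is
\begin{equation}
\label{eq_D}
  \calD=\bigcup_{i\le q}\left\{-\frac{\alpha\bw_i}{\|\bw_i\|},\ t_i\frac{\alpha\bw_i}{\|\bw_i\|}\right\}
  \ \cup\ \bigcup_{i>q}\{\pm\alpha\bw_i\},
\end{equation}
where $t_i$ is the largest number in $[0,1]$ for which the corresponding step is feasible.

\begin{theorem}[{\cite[Theorem 5.8]{RR}}]
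\label{thm_main}
Under Assumption~\ref{ass_rank}, the set~\eqref{eq_D} is a $\Lambda$-PSS for $B(\bx,\alpha)\cap\Omega$ with
\[
  \Lambda=q\,\kappa(A)+\sqrt{n-q}.
\]
\end{theorem}

\begin{proof}
The matrix $P:=(A^\dagger)^TA^T$ is the orthogonal projector onto the range of $A$, so every $\bv\in\R^n$ has the expansion
\begin{equation}
\label{eq_expand}
  \bv=\sum_{i\le q}(\ba_i^T\bv)\,\bw_i+\sum_{i>q}(\bw_i^T\bv)\,\bw_i.
\end{equation}
Thus the $\bw_i$ form a basis. It is aligned, since $A^T\bw_i=\be_i$ for $i\le q$ and $A^T\bw_i=\bm0$ for $i>q$. By~\eqref{eq_local}, the same identities show that steps of length $\alpha$ along $-\bw_i$ ($i\le q$) and $\pm\bw_i$ ($i>q$) are feasible. Hence~\eqref{eq_D} is the polling set of this basis, and in particular $\bx+\calD\subseteq\Omega$.

Now apply Lemma~\ref{lem_key} to $\bv\in F$. For $i\le q$, we have $\|\bv_i\|\le\|\ba_i\|\,\|\bw_i\|\,\alpha\le\kappa(A)\,\alpha$, so $c_i\le\kappa(A)$. For $i>q$, we have $\|\bd_i\|=\alpha$, so $c_i=|\bw_i^T\bv|/\alpha$. By orthonormality and the Cauchy--Schwarz inequality, these last coefficients sum to at most $\sqrt{n-q}$.
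\end{proof}

Let $\bar\kappa$ be the largest value of $\kappa(A)$ over the finitely many linearly independent subfamilies of $\ba_1,\dots,\ba_m$. Since $\sqrt{n-q}\le n-q$, Theorem~\ref{thm_main} gives $\Lambda\le n\bar\kappa$, which is~\cite[Corollary 5.9]{RR}.

So far we have used Lemma~\ref{lem_key} only for $\|\bv\|\le\alpha$. Dropping this restriction gives an estimate for all feasible steps.

\begin{corollary}
\label{cor_global}
Under Assumption~\ref{ass_rank}, every $\bv$ with $\bx+\bv\in\Omega$ is a nonnegative combination of the directions~\eqref{eq_D} whose coefficients sum to at most
\[
  q+\sqrt n\,\kappa(A)\,\frac{\|\bv\|}{\alpha}.
\]
In particular, Theorem~\ref{thm_main} also holds with $\Lambda=q+\sqrt n\,\kappa(A)$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem_key} gives $c_i\le1+\|\bv_i\|/\alpha$ for $i\le q$, while $c_i=\|\bv_i\|/\alpha$ for $i>q$. From~\eqref{eq_expand} and $A^T\bv=A^TP\bv$, we get
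\[
  \sum_{i=1}^n\|\bv_i\|^2
  \le\|A^\dagger\|^2\|A^TP\bv\|^2+\|\bv-P\bv\|^2
  \le\kappa(A)^2\|\bv\|^2.
\]
Hence $\sum_i\|\bv_i\|\le\sqrt n\,\kappa(A)\|\bv\|$ by the Cauchy--Schwarz inequality.
\end{proof}

The term $q$ cannot be dropped, as the following instance of a remark in~\cite[Section 5.1]{RR} shows.

\begin{example}
\label{ex_corner}
Take $\Omega=\{\bx:x_i\le1/\sqrt n\text{ for all }i\}$, $\bx=\bm0$ and $\alpha=1$. Then $q=n$, $\kappa(A)=1$, and $\calD$ consists of the vectors $-\be_i$ and $\be_i/\sqrt n$. The step to the vertex of $\Omega$ lies in $F$, and requires a coefficient of at least $1$ on each $\be_i/\sqrt n$. Thus $\Lambda\ge n$.
\end{example}

\section{Worst-case complexity}
\label{sec_wcc}

For completeness, we first derive the general bound of~\cite{RR}. We then use Corollary~\ref{cor_global} to improve it for the directions~\eqref{eq_D}. Throughout this section, Assumption~\ref{ass_f} holds and $\epsilon>0$ is fixed. We suppose that every $\bd\in\calD_k$ satisfies $\bx_k+\bd\in\Omega$ and $\|\bd\|\le d_{\max}\alpha_k$, and we write
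\[
  M:=\frac{Ld_{\max}^2+\sigma}{2},
  \qquad
  \rho:=\frac{\log\ginc}{\log(1/\gdec)}.
\]

\subsection{General $\Lambda$-positive spanning sets}

The next two lemmas are the standard ingredients of such an analysis~\cite{RR,Vicente}. We phrase the usual count of iterations through a merit function combining $f$ and the stepsize, a device also used, for example, in~\cite{Brilli}.

\begin{lemma}
\label{lem_fail}
Let iteration $k$ be unsuccessful, and let $\bv$ be a nonnegative combination of elements of $\calD_k$ whose coefficients sum to at most $C$. Then $-\nabla f(\bx_k)^T\bv\le CM\alpha_k^2$.
\end{lemma}

\begin{proof}
For each $\bd\in\calD_k$,
\[
  -\frac{\sigma}{2}\alpha_k^2\le f(\bx_k+\bd)-f(\bx_k)\le\nabla f(\bx_k)^T\bd+\frac L2d_{\max}^2\alpha_k^2.
\]
Thus $-\nabla f(\bx_k)^T\bd\le M\alpha_k^2$, and the claim follows by linearity.
\end{proof}

\begin{lemma}
\label{lem_count}
Suppose that $\alpha_k\ge\beta>0$ at every unsuccessful iteration with $\pi(\bx_k)>\epsilon$, and set $\alpha_{\min}:=\min(\alpha_0,\gdec\beta)$. Then $\pi(\bx_k)\le\epsilon$ for some $k\le N(\beta)$, where
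\begin{equation}
\label{eq_N}
  N(\beta):=(1+\rho)\,\frac{2[f(\bx_0)-\flow]}{\sigma\alpha_{\min}^2}
  +\frac{\log(\alpha_0/\alpha_{\min})}{\log(1/\gdec)}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\pi(\bx_k)>\epsilon$ for all $k<K$. Only unsuccessful iterations reduce the stepsize, so $\alpha_k\ge\alpha_{\min}$ for all $k\le K$. For these $k$, define
\[
  \Phi_k:=(1+\rho)\,\frac{2[f(\bx_k)-\flow]}{\sigma\alpha_{\min}^2}
  +\frac{\log(\alpha_k/\alpha_{\min})}{\log(1/\gdec)}\ \ge\ 0.
\]
An unsuccessful iteration lowers $\Phi_k$ by $1$. A successful one lowers the first term by at least $1+\rho$ and raises the second by at most $\rho$. Hence $K\le\Phi_0=N(\beta)$.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.7]{RR}}]
\label{thm_wcc}
If each $\calD_k$ is a $\Lambda$-PSS for $B(\bx_k,\alpha_k)\cap\Omega$, then Algorithm~\ref{alg_ds} reaches $\pi(\bx_k)\le\epsilon$ within $N(\beta)$ iterations, where $\beta=\min(1,\epsilon/(M\Lambda))$.
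\end{theorem}

\begin{proof}
Consider an unsuccessful iteration with $\pi(\bx_k)>\epsilon$ and $\alpha_k<1$, and let $\bv^*$ attain the maximum in~\eqref{eq_pi} at $\bx_k$. The step $\alpha_k\bv^*$ is feasible by convexity, and has length at most $\alpha_k$. Lemma~\ref{lem_fail} gives $\alpha_k\epsilon<\Lambda M\alpha_k^2$, so $\alpha_k\ge\beta$ and Lemma~\ref{lem_count} applies.
\end{proof}

This is the $\bigO(\Lambda^2\epsilon^{-2})$ bound of~\cite{RR}, and the proof is valid for any closed convex $\Omega$. The statement in~\cite{RR} takes $\alpha_{\min}=\gdec\beta$, and so tacitly assumes $\alpha_0\ge\gdec\beta$. Some such condition is needed there, since otherwise the bound becomes negative as $\alpha_0\to0$.

\subsection{A sharper bound for independent constraints}

With $\Lambda=n\bar\kappa$, Theorem~\ref{thm_wcc} gives the bounds of $\bigO(n^2\bar\kappa^2\epsilon^{-2})$ iterations and $\bigO(n^3\bar\kappa^2\epsilon^{-2})$ evaluations found in~\cite{RR}. By Example~\ref{ex_corner}, a better estimate of $\Lambda$ cannot lower these powers of $n$. Corollary~\ref{cor_global}, however, lets us decompose $\bv^*$ without first shrinking it.

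\begin{theorem}
\label{thm_sharp}
Suppose that Assumption~\ref{ass_rank} holds at every pair $(\bx_k,\alpha_k)$, and that $\calD_k$ is given by~\eqref{eq_D}, so that $d_{\max}=1$. Then Algorithm~\ref{alg_ds} reaches $\pi(\bx_k)\le\epsilon$ within $N(\beta)$ iterations, where
\[
  \beta=\min\left(\sqrt{\frac{\epsilon}{2Mn}},\ \frac{\epsilon}{2M\sqrt n\,\bar\kappa}\right).
\]
For $\epsilon\le1$, this amounts to $\bigO(n\bar\kappa^2\epsilon^{-2})$ iterations and $\bigO(n^2\bar\kappa^2\epsilon^{-2})$ evaluations, with constants depending only on $L$, $f(\bx_0)-\flow$ and the parameters of the algorithm.
\end{theorem}

\begin{proof}
At an unsuccessful iteration, apply Corollary~\ref{cor_global} and Lemma~\ref{lem_fail} to a maximizer $\bv^*$ in~\eqref{eq_pi}. Since $\|\bv^*\|\le1$ and $q\le n$, we obtain
\begin{equation}
\label{eq_two_terms}
  \pi(\bx_k)\le Mn\,\alpha_k^2+M\sqrt n\,\bar\kappa\,\alpha_k.
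\end{equation}
If $\pi(\bx_k)>\epsilon$, one of the two terms exceeds $\epsilon/2$, so $\alpha_k>\beta$ and Lemma~\ref{lem_count} applies. Finally, $\beta^{-2}=\bigO(n\epsilon^{-1}+n\bar\kappa^2\epsilon^{-2})$, and each iteration uses at most $2n$ evaluations.
\end{proof}

For fixed $\bar\kappa$, these are the orders of the unconstrained case. They were known for bound constraints under a bounded gradient assumption~\cite{Brilli,Gratton}. The estimate~\eqref{eq_two_terms} resembles the splitting of $\pi$ into tangential and normal parts by Kolda et al.~\cite[Proposition 8.2]{KLT2003}. There the normal part is controlled by the size of the gradient, whereas here the shortened steps control the contribution of the nearby constraints.

\section{Conclusion}
\label{sec_conclusion}

Both polling sets analyzed by Roberts and Royer consist of the longest admissible steps along an aligned basis. This fact yields their $\Lambda$-PSS theorems through Lemma~\ref{lem_key}, and improves the complexity bounds by a factor of $n$ with no change to the algorithm.

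Lemma~\ref{lem_key} allows parallel normals, such as those of two-sided constraints. Other linear dependencies among the nearly active normals rule out an aligned basis, so our argument does not cover the general degenerate case left open in~\cite{RR}.

\end{document}
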